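# The approximability of the Tree of Hubs Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the best polynomial-time approximation ratio for the Tree of Hubs Location Problem with metric costs, assuming $\mathcal P\ne\mathcal{NP}$. Known tools give the ratio $O(\log p)$, where $p$ is the number of hubs. We prove that, for every fixed discount factor $0<\alpha\le1$, the problem is $\mathcal{NP}$-hard to approximate within $\Omega(\log n)$, even when the $n$ nodes are points of the Euclidean plane. Logarithmic hardness persists if the hubs are prescribed. It also persists if the algorithm may open any constant multiple of $p$ hubs and add $n^{1-\varepsilon}$ links, for fixed $\varepsilon>0$. More generally, we classify the minor-closed classes of backbones that contain all trees. In the plane, the best ratio is constant if the class contains all planar graphs and logarithmic otherwise. For general metrics, it is logarithmic unless the class contains all graphs.

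*Keywords:* Hub location; Spanning trees; Hardness of approximation; Graph minors

## 1. Introduction

A hub network carries the traffic between many origins and destinations over a backbone that links a few selected nodes. In the classical models, which go back to O'Kelly (1987), the backbone is a complete graph. Since links are expensive, later models make the backbone part of the decision (see, for instance, Alumur et al., 2009).

The sparsest choice leads to the Tree of Hubs Location Problem (THLP) of Contreras et al. (2010). One must locate $p$ hubs, join them by a tree and allocate every other node to one hub, so as to minimize the routing cost. Those authors gave a formulation and valid inequalities, and solved instances with up to 25 nodes. They argued that the THLP is much harder than the classical models, and called for stronger lower bounds and for efficient heuristics with tight upper bounds. Further exact approaches were developed by Contreras et al. (2009) and de Sá et al. (2013).

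Less is known about worst-case guarantees. For fixed hubs, the allocation problem is $\mathcal{NP}$-hard (Sohn and Park, 2000), but constant ratios are attainable for complete backbones with metric costs (Iwasa et al., 2009) and for stars (Kuroki and Matsui, 2018). The known hardness of the THLP comes from the Optimum Communication Spanning Tree Problem of Hu (1974). That problem is $\mathcal{NP}$-hard (Johnson et al., 1978) and MAX SNP-hard (see Reshef, 1999), and its metric case has an $O(\log n)$-approximation (Fakcharoenphol et al., 2004). We know of no earlier logarithmic hardness result for the THLP with metric costs.

It is known that a tree can lose a logarithmic factor with respect to *direct* routing. This was shown for grids by Alon et al. (1995), and extended to backbones of bounded treewidth or with an excluded minor by Carroll and Goel (2004). Such bounds do not say how closely an algorithm can approach the best tree.

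In this paper we show that polynomial-time algorithms lose a logarithmic factor with respect to the best tree as well, even in the plane, unless $\mathcal P=\mathcal{NP}$. The proof uses the feature that distinguishes the THLP from Hu's problem, namely the limit on the number of hubs. We send traffic along three families of lines that cross at many sites. A tree serves this traffic cheaply if the three lines through each site use different hubs. If lines meet at a constant fraction of the sites, the tree has to imitate a grid. At each site we place a tiny copy of a hard colouring problem, which decides whether the available hubs suffice to keep the lines apart.

Section 2 defines the problem and states the results. Section 3 gives the upper bounds, which combine known tools. Section 4 proves the lower bounds, which are our main contribution. Section 5 contains conclusions and open questions.

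## 2. Description of the problem

Let $N=\{1,\dots,n\}$ be the set of nodes and let $W_{ij}\ge0$ be the demand from $i$ to $j$. As in Contreras et al. (2010), $W_{ii}$ may be positive. Put $O_i=\sum_jW_{ij}$ and $D_i=\sum_jW_{ji}$. The costs $c_{ij}$ are always *metric*: they are nonnegative and symmetric, $c_{ii}=0$, and the triangle inequality holds. They are *Euclidean* if they are distances between points of the plane. The discount factor $\alpha\in(0,1]$ is a fixed rational number. Logarithms are in base 2.

A *hub network* consists of a connected graph $H$, the *backbone*, whose vertices are nodes called hubs, and an allocation $\varphi:N\to V(H)$ that fixes every hub. A link $km$ has length $c_{km}$, and $d_H$ is the shortest path distance. The cost of the network is

$$\sum_{i\in N}(O_i+D_i)\,c_{i\varphi(i)}+\alpha\sum_{i,j\in N}W_{ij}\,d_H(\varphi(i),\varphi(j)).\tag{1}$$

The first sum is the *access cost*.

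Let $\mathcal F$ be a minor-closed class of graphs that contains all trees. The problem $\mathcal F$-HLP asks for a cheapest hub network with $p$ hubs and $H\in\mathcal F$, where $p$ is part of the input. Forests give the THLP, and the class of all graphs gives the classical single allocation $p$-hub median problem. Cacti, series-parallel graphs and planar graphs lie in between. We distinguish two *restricted cases*:

- **(E)** the costs are Euclidean and $\mathcal F$ omits some planar graph;
- **(M)** the costs are arbitrary metric costs and $\mathcal F$ omits some graph.

**Theorem 1.** *The $\mathcal F$-HLP has a polynomial-time $O(\log p)$-approximation. It has a constant-factor approximation if $\mathcal F$ contains all graphs, or if the costs are Euclidean and $\mathcal F$ contains all planar graphs. In the remaining cases, (E) and (M), there is $\gamma>0$ such that approximation within $\gamma\log n$ is $\mathcal{NP}$-hard.*

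The hardness statement follows from a stronger one, in which the algorithm has more resources than the tree with which it is compared.

**Theorem 2.** *In each restricted case there is $\gamma>0$, depending only on $\mathcal F$, with the following property. Fix $\beta\ge2$ and $0<\varepsilon<1$. Given an instance, a set of $p$ nodes and a number $B>0$, it is $\mathcal{NP}$-hard to distinguish between these situations:*

1. *some network whose backbone is a tree on the given $p$ nodes costs at most $B$;*
2. *every network with at most $\beta p$ hubs, whose backbone belongs to $\mathcal F$ after deleting at most $n^{1-\varepsilon}$ hubs, costs more than $\gamma\,(\varepsilon/\log\beta)\,B\log n$.*

The instances have positive integer demands and distinct integer points, with all numbers bounded by a polynomial in $n$. Rounding the distances up to integers therefore changes costs by a factor of at most 2.

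The difficulty remains when hubs are priced instead of limited.

**Theorem 3.** *In each restricted case, let the number of hubs be free, and add to (1) a given set-up cost $f$ per hub. This problem is $\mathcal{NP}$-hard to approximate within any constant. It has no polynomial-time $o(\log n/\log\log n)$-approximation unless $\mathcal{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

## 3. Upper bounds

Let $z^*$ be the optimal cost with $p$ hubs and a complete backbone. It is a lower bound for every $\mathcal F$-HLP.

We use the following *tree approximation theorem*. Given $r\ge2$ points with metric costs and weights $\omega_{km}\ge0$, one can find in polynomial time a tree $T$ on these points with

$$\sum\omega_{km}d_T(k,m)\le O(\log r)\sum\omega_{km}c_{km}.$$

This is the result of Fakcharoenphol et al. (2004), with Steiner points removed as in Gupta (2001).

**Proposition 1.** *One can compute in polynomial time networks with $p$ hubs that have:*

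*(a) a complete backbone and cost $O(z^*)$;*

*(b) a tree backbone and cost $O(z^*\log p)$;*

*(c) for Euclidean costs, a planar backbone and cost $O(z^*)$;*

*(d) for Euclidean costs and given $1\le k\le p$, at most $p-1+k$ links and cost $O(z^*\log(2p/k))$.*

**Proof.** Choose the hubs and the allocation by a constant-factor algorithm for the $p$-median problem with weights $O_i+D_i$ (Charikar et al., 2002). The access cost $A$ is $O(z^*)$. The triangle inequality gives $\alpha\sum W_{ij}c_{ij}\le z^*$ and $\sum W_{ij}c_{\varphi(i)\varphi(j)}\le A+\sum W_{ij}c_{ij}$. This proves (a).

For (b), apply the tree approximation theorem to the aggregated demands between hubs. For (c), use a Delaunay triangulation of the hubs, which preserves distances within a constant factor (Keil and Gutwin, 1992).

For (d), route the demands on shortest paths of this triangulation. By Frederickson (1987), the edges of a planar graph on $p$ vertices can be divided in polynomial time into regions with $O(r)$ vertices each, so that the vertex counts of the regions sum to at most $p+O(p/\sqrt r)$. Apply the tree approximation theorem to each region, with the flows on its edges as weights. The union of the trees is connected, has at most $p-1+O(p/\sqrt r)$ links, and gives cost $O(z^*\log r)$. Take $r$ to be a sufficiently large constant multiple of $(p/k)^2$. □

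This proves the positive statements of Theorem 1.

## 4. Lower bounds

We fix one of the restricted cases. The constants $\gamma_1,\gamma_2,\gamma_3$ below depend only on $\mathcal F$.

### 4.1. Block systems

A *block system* consists of a set $U$ of elements, which includes the three *constants* $0,1,2\in\mathbb Z_3$, and a list of $b$ blocks. A block has three *slots*. Each slot holds an element and has a mass, and the masses in a block sum to one. Every element occupies at least one slot.

A *colouring* is a map $\chi$ from $U$ to an arbitrary set of colours, with $\chi(r)=r$ for $r\in\mathbb Z_3$. The *entropy* of a block is the Shannon entropy of the colour of a slot drawn according to the masses.

**Proposition 2.** *There is a constant $0<\delta\le1/4$ such that it is $\mathcal{NP}$-hard to distinguish between:*

- *positive block systems, in which some colouring with values in $\mathbb Z_3$ gives exactly two colours to every block;*
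- *negative block systems, in which the average entropy of the blocks is at least $1+4\delta$ under every colouring.*

*The masses belong to a fixed finite set of positive rationals.*

**Proof.** A triple of variables with values $\pm1$ is *split* if its values are not all equal. By Guruswami (2004), it is $\mathcal{NP}$-hard to distinguish families of triples that can all be split from families in which every assignment leaves at least $1/25$ of the triples unsplit.

For $0<t\le1/4$, let $[u,u';u'']_t$ be the block with masses $(1-t)/2$, $(1-t)/2$ and $t$. Suppose that $\chi(u)\ne\chi(u')$. Call the block *violated* if $\chi(u'')$ is a third colour. The binary entropy function satisfies $h(t)\ge4t(1-t)$. Hence the entropy of the block is

$$h(t)+1-t\ge1+2t\ \text{ if it is violated},\qquad h\big(\tfrac{1+t}2\big)\ge1-t^2\ \text{ otherwise}.\tag{2}$$

Put $\mu=10^{-3}$. Some elements will be *switches*, each with a type $r\in\mathbb Z_3$. A switch of type $r$ is *valid* if its colour is $r+\tau$ with $\tau=\pm1$, and $\tau$ is then its *sign*. An *inverter* between switches $z,z'$ of types $r,r+1$ is the pair of blocks

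$$[r,z;z']_\mu,\qquad[r+1,z';z]_\mu .$$

For valid switches, the first block is violated exactly when both signs are $+1$, and the second exactly when both are $-1$.

Represent every variable by a switch of type 0. For each triple, create a group of blocks as follows.

1. Let $z_0$ be the switch of the first variable. Join the second variable to a new switch $z_1$ by two consecutive inverters, through the types $0,2,1$. Join the third to a new switch $z_2$ in the same way, through the types $0,1,2$. The two intermediate switches are also new.
2. Take a new element $u$ and add $[r,z_r;u]_\mu$ for each $r\in\mathbb Z_3$.
3. For each of the seven switches $z$ involved, add $6/\mu^2$ copies of $[r+1,r-1;z]_{\mu^2}$, where $r$ is the type of $z$.

The group has $b_0=11+42/\mu^2$ blocks.

Suppose its seven switches are valid. Then the first two colours in each block differ. If no inverter is violated, the signs $\tau_r$ of the $z_r$ are those of the three variables. The block $[r,z_r;u]_\mu$ allows for $u$ the two colours of $\mathbb Z_3$ other than $r-\tau_r$. The three excluded colours are distinct exactly when the signs are all equal. Thus $u$ can be coloured without a violation exactly when the triple is split. In particular, an assignment that splits all triples shows that the system is positive.

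Now consider any colouring. Give each variable the sign of its switch, or an arbitrary value if the switch is invalid. The *surplus* of a group is its total entropy minus $b_0$.

If some switch of the group is invalid, (2) gives a surplus of at least $12-11-42\mu^2\ge2\mu$. If all are valid, the surplus is at least $-53\mu^2$, and it is at least $2\mu-53\mu^2$ when the triple is unsplit. So if at least $1/25$ of the triples are unsplit, the average surplus is at least $2\mu/25-53\mu^2>0$. Define $4\delta b_0$ to be this number. □

Repeating the whole list of blocks preserves both properties, so we assume that $b$ is sufficiently large.

### 4.2. Line systems

A *line system* is a set $Q$ of $S$ *sites* in a normed space, together with three partitions of $Q$ into sequences called *lines*. The partitions are indexed by $r\in\mathbb Z_3$. Distinct sites are at distance between $1$ and $S$, and consecutive sites of a line are at distance at most $3/2$. A *step* is a pair $\{(q,r),(q',r)\}$ with $q,q'$ consecutive on a line of family $r$. We write $\ell=\log S$.

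Let $H$ be a connected graph with nonnegative edge lengths. A *realization* in $H$ is a map $\psi:Q\times\mathbb Z_3\to V(H)$ such that

$$d_H(\psi(q,r),\psi(q',r'))\ge\tfrac12\|q-q'\|\qquad\forall q,q',r,r'.$$

Its *length* is the sum, over all steps, of the distance between the two images. A site $q$ is *joined* if $d_H(\psi(q,r),\psi(q,r'))\le1$ for some $r\ne r'$.

The next result adapts the arguments of Alon et al. (1995) and Carroll and Goel (2004) to lines that meet only at an arbitrary fraction $\delta$ of the sites.

**Proposition 3.** *There is $0<\gamma_1\le1$ for which one can construct, in polynomial time, a line system with $b\le S\le b^{O(1)}$ and the following property. Every realization in a graph of $\mathcal F$ with at least $\delta S$ joined sites has length at least $\gamma_1S\ell$. The sites are integer points of the Euclidean plane in case (E), and of $(\mathbb R^S,\|\cdot\|_\infty)$ in case (M).*

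**Proof.** *Case (E).* A minor-closed class that omits a planar graph has treewidth bounded by some constant $w$ (Robertson and Seymour, 1986). Let $Q=\{1,\dots,K\}^2$, where $K$ is a power of two and $b\le K^2\le4b$. The lines are the rows, the columns, and the diagonals on which the difference of the coordinates is constant.

Consider a realization with at least $\delta S$ joined sites. Let $m(\sigma)$ be the number of steps whose images are at distance greater than $\sigma$. Put $\kappa=\delta/(168(w+1))$. Take a power of two $s$ with $1/\kappa\le s\le K$, and set $\sigma=\kappa s\ge1$.

Divide $Q$ into boxes of size $s\times s$ and fix one box. The lines meet it in fewer than $4s$ *segments*, each with at most $s$ sites. A segment is *clean* if none of its steps is counted by $m(\sigma)$. For a clean segment $P$, the vertices within distance $\sigma$ of its image induce a connected subgraph $H_P$ of $H$.

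If $H_P$ and $H_{P'}$ intersect, then $P$ and $P'$ contain sites at distance at most $4\sigma$. If the segments are parallel, their row, column or diagonal indices therefore differ by at most $6\sigma$. So each vertex of $H$ lies in at most $3(6\sigma+1)\le21\sigma$ of the subgraphs $H_P$.

Take a tree decomposition of $H$ of width at most $w$, and replace each bag by the set of clean segments $P$ for which $H_P$ meets it. This gives a tree decomposition of the intersection graph of the $H_P$, with bags of size at most $21(w+1)\sigma$. A graph of treewidth less than $t$ has at most $t$ edges per vertex. Hence the intersection graph has at most $84(w+1)\sigma s$ edges.

Each joined site whose three segments are clean gives such an edge. Different sites give different edges, because two nonparallel segments share at most one site. Every other joined site lies on a segment that is not clean. Summing over the $S/s^2$ boxes,

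$$\delta S\le84(w+1)\kappa S+s\,m(\kappa s),\qquad\text{so}\qquad m(\kappa s)\ge\frac{\delta S}{2s}.$$

There are at least $\log(\kappa K)$ admissible values of $s$, and the intervals $(\kappa s/2,\kappa s]$ are disjoint. The length of the realization is therefore

$$\int_0^\infty m(\sigma)\,d\sigma\ge\frac{\kappa\delta S}{4}\log(\kappa K)=\Omega(S\ell).$$

*Case (M).* One can construct in polynomial time a connected 6-regular graph $\Gamma$ with $b\le S\le b^{O(1)}$ vertices and girth $g=\Omega(\log S)$ (Lubotzky et al., 1988). Represent each vertex by its vector of distances to all vertices. This is an isometry into $(\mathbb R^S,\|\cdot\|_\infty)$. By Petersen's theorem, $\Gamma$ splits into three 2-factors, which can be found in polynomial time. Deleting one edge from each of their cycles gives the lines, with at least $3S-3S/g$ steps in total.

We use the decomposition theorem of Klein et al. (1993); see also Fakcharoenphol and Talwar (2003). For $H\in\mathcal F$ and $\Delta>0$, it gives a random partition of $V(H)$ into parts of $d_H$-diameter at most $\Delta$ that separates any $u,v$ with probability at most $Cd_H(u,v)/\Delta$. Here $C$ depends only on $\mathcal F$. Take $\Delta=g/5$.

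Form a graph on $Q\times\mathbb Z_3$ whose edges are the steps and, for each joined site, one pair witnessing that it is joined. A cycle of this graph projects to a nonempty closed trail of $\Gamma$, since distinct steps are distinct edges of $\Gamma$. If $\psi$ mapped the cycle into one part, the trail would lie in a ball of $\Gamma$ of radius $2g/5$. For $g>5$ such a ball induces a tree, so this is impossible.

The unseparated edges thus form a forest, and at least $\delta S-3S/g$ edges are always separated. If $\Lambda$ is the length of the realization, taking expectations gives

$$\delta S-3S/g\le5C(\Lambda+S)/g .$$

Hence $\Lambda=\Omega(Sg)=\Omega(S\ell)$. □

### 4.3. The basic pattern

We place a copy of the block system at every site. A *terminal* is a pair formed by a site and a slot. Let $V$ be the set of terminals and let $M=|V|=3bS$.

The three terminals of site $q$ and block $i\in\{1,\dots,b\}$ share the *location* $q+iM^{-4}e$, where $e$ is the first coordinate vector. Write $\pi(v)$ for the location of $v$. Fix a terminal $o$ and translate all points so that $\pi(o)=0$. There are $bS$ locations, at mutual distances between $M^{-4}$ and $M$. Locations of the same site are within $M^{-3}$ of each other.

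Let $\nu(v)$ be the mass of the slot of $v$ divided by $bS$. Then $\nu$ is a probability distribution on $V$ under which the location is uniform. Since $b$ is large, $\nu(v)\ge M^{-2}$.

For each element $u$, choose one slot that holds it, and let $\langle q,u\rangle$ be the corresponding terminal of site $q$. We define demands $\omega$ on unordered pairs of terminals by adding up the following amounts:

- **(D1)** $1/S$ between $\langle q,r\rangle$ and $\langle q',r\rangle$, for each step $\{(q,r),(q',r)\}$;
- **(D2)** $M^2$ between $\langle q,u\rangle$ and every other terminal of site $q$ that holds $u$; these pairs are called *ties*;
- **(D3)** $M^{-3}$ between $o$ and every other terminal.

For a map $\varphi:V\to V(H)$, put $x(\varphi)=\sum\omega_{uv}\,d_H(\varphi(u),\varphi(v))$. The map is *noncontracting* if the distance between any two images is at least the distance between the corresponding locations.

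**Proposition 4.** *(a) If the block system is positive, there are a tree $T$ with two vertices at each location and a location-preserving map $\varphi:V\to V(T)$ with $x(\varphi)\le8$. The length of each link of $T$ is the distance between its ends.*

*(b) Let the block system be negative. Let $\varphi$ be a noncontracting map into a connected graph $H\in\mathcal F$, with $x(\varphi)<\gamma_1\ell$. Let $\sim$ be an equivalence relation on $V$ such that equivalent terminals share their location and have images within distance $M^{-2}$. Then the class of a $\nu$-random terminal has entropy at least $\log(2bS)+2\delta$.*

**Proof.** (a) Take a colouring as in Proposition 2. At each location, create one vertex for each of the two colours of its block. Map every terminal to the vertex of its colour.

For each site and colour, join the corresponding vertices by a path, in the order of the blocks. This path has length at most $M^{-3}$. For each step, link the images of $\langle q,r\rangle$ and $\langle q',r\rangle$. This link has length at most 2. The result is a forest, and we complete it arbitrarily to a tree. All distances in the tree are at most $M^2$.

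There are at most $3S$ steps, $M$ ties and $M$ pairs in (D3). They contribute at most $6$, $1$ and $1$, respectively.

(b) The map $\psi(q,r)=\varphi(\langle q,r\rangle)$ is a realization. By (D1), its length is less than $\gamma_1S\ell$. By Proposition 3, fewer than $\delta S$ sites are joined.

Let $q$ be a site that is not joined. Take the finest partition of $U$ that puts two elements together whenever they are held by equivalent terminals of $q$.

Suppose two constants $r\ne r'$ are in the same part. Then $\langle q,r\rangle$ and $\langle q,r'\rangle$ are connected by a simple path of ties and equivalent pairs. By (D2), all ties together have length at most $\ell/M^2\le1/M$ in $H$. The equivalent pairs of the path add at most $M\cdot M^{-2}$. So $q$ is joined, a contradiction.

The partition therefore defines a colouring. Within each block of $q$, the relation $\sim$ refines the partition of the slots by colour. Its average entropy over these blocks is thus at least $1+4\delta$. The class of a terminal determines its location, so the total entropy is at least

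$$\log(bS)+(1-\delta)(1+4\delta)\ge\log(2bS)+2\delta.\qquad\square$$

### 4.4. Iteration of the pattern

Proposition 4 gives only a small constant gap in the number of hubs. We enlarge it by substituting the pattern into itself, in the spirit of the self-improvement argument of Karger et al. (1997) for longest paths. We measure hubs by entropy so that the gains of successive levels add up.

Let $1\le L\le b$ and $\theta=M^{-10}$. A word $v_1\cdots v_L\in V^L$ is given the location $\sum_j\theta^{j-1}\pi(v_j)$, which has norm at most $2M$. If the sequences $(\pi(v_1),\dots,\pi(v_L))$ of two words first differ in place $j+1$, their locations are at distance at least

$$\theta^j\Big(M^{-4}-\frac{M\theta}{1-\theta}\Big)\ge\theta^L.\tag{3}$$

There are thus $(bS)^L$ distinct locations. Put $p_0=(2bS)^L$.

A *prefix* is a string $a\in V^j$ with $0\le j<L$. Let $\nu(a)$ be its product probability. A bar over a string denotes its completion to length $L$ by copies of $o$. For every prefix $a$ of length $j$ and every pair $u,v\in V$, put a demand $\nu(a)\theta^{-j}\omega_{uv}$ between $\overline{au}$ and $\overline{av}$. Every positive demand is at least $M^{-3}$, and by (D3) the positive demands connect $V^L$.

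For $\varphi:V^L\to V(H)$, the sum of the demands times the distances is

$$X(\varphi)=\sum_a\nu(a)x_a,\qquad\text{where}\quad x_a=\theta^{-|a|}\sum\omega_{uv}\,d_H\big(\varphi(\overline{au}),\varphi(\overline{av})\big).$$

**Proposition 5.** *(a) If the block system is positive, there are a tree with $2^L$ vertices at each location, with distances as link lengths, and a location-preserving map $\varphi$ with $X(\varphi)\le8L$.*

*(b) Let the block system be negative and put $\gamma_2=\delta\gamma_1/4$. Every noncontracting map $\varphi$ into a connected graph $H\in\mathcal F$ with $X(\varphi)\le\gamma_2L\ell$ takes at least $2^{\delta L}p_0$ values.*

**Proof.** (a) Start from the tree $T$ of Proposition 4, rooted at the image of $o$. For $j=1,\dots,L-1$, attach to every current vertex a copy of $T$ scaled by $\theta^j$, identifying the root of the copy with that vertex. The resulting tree has vertex set $V(T)^L$. Map the words letter by letter. Then $x_a\le8$ for every prefix, and $\sum_a\nu(a)=L$.

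(b) Write $X=X(\varphi)$. For a prefix $a$, let $y_a=\sum_{a'}\nu(a')x_{a'}/\nu(a)$, where $a'$ ranges over the prefixes that extend $a$. For each $j$ we have $\sum_{|a|=j}\nu(a)y_a\le X$. Call $a$ *good* if $x_a<\gamma_1\ell$ and $y_a\le M^2$. Since $L\ell\le M^2$, Markov's inequality gives

$$\sum_{a\text{ not good}}\nu(a)\le\frac{X}{\gamma_1\ell}+\frac{LX}{M^2}\le\frac{\delta L}2.\tag{4}$$

Fix a prefix $a$ of length $j$. For $u\in V$, let $\Phi_u$ be the set of images of the words that begin with $au$. Let $\sim_a$ be the equivalence relation generated by the pairs with $\Phi_u\cap\Phi_v\ne\emptyset$. By (3) and noncontraction, $u\sim_av$ implies $\pi(u)=\pi(v)$. Hence the entropy $E_a$ of the class of a $\nu$-random terminal is at least $\log(bS)$.

Suppose now that $a$ is good. A prefix $a'$ of length $j+i$ that extends $a$ has $x_{a'}\le M^{2+2i}$. By (D3), for every $v\in V$,

$$d_H\big(\varphi(\overline{a'}),\varphi(\overline{a'v})\big)\le\theta^{j+i}M^3x_{a'}\le\theta^jM^{5-8i}.$$

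Summing over $i\ge1$ shows that all of $\Phi_u$ lies within $2\theta^jM^{-3}$ of $\varphi(\overline{au})$. A class has at most three terminals, so $u\sim_av$ implies

$$d_H\big(\varphi(\overline{au}),\varphi(\overline{av})\big)\le8\theta^jM^{-3}\le\theta^jM^{-2}.$$

Divide the lengths of $H$ by $\theta^j$ and apply Proposition 4(b) to the map $u\mapsto\varphi(\overline{au})$. This gives $E_a\ge\log(bS)+1+2\delta$.

Finally, draw $v_1,\dots,v_L$ independently from $\nu$ and let $J=\varphi(v_1\cdots v_L)$. Given $v_1\cdots v_j=a$, the vertex $J$ determines the $\sim_a$-class of $v_{j+1}$. By the chain rule for mutual information and (4),

$$\begin{aligned}\log|\varphi(V^L)|&\ge\sum_{j=0}^{L-1}I(J;v_{j+1}\mid v_1,\dots,v_j)\ge\sum_a\nu(a)E_a\\&\ge L\log(bS)+(1+2\delta)(1-\delta/2)L\ge\log p_0+\delta L.\qquad\square\end{aligned}$$

### 4.5. Overall reduction

It remains to turn the pattern into a hub location instance.

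**Proposition 6.** *Fix $0<\varepsilon<1$. From the block system and $L\le b$ one can construct, in time $n^{O(1)}$, an instance with $n$ nodes, a set of $p$ nodes and a number $B>0$. They satisfy $L\ell\le\log n=O(L\ell/\varepsilon)$ and the following properties, where $\gamma_3=\gamma_2/72$.*

*(a) If the system is positive, some network whose backbone is a tree on the given $p$ nodes costs at most $B$.*

*(b) If the system is negative, every network of cost at most $\gamma_3\ell B$, whose backbone belongs to $\mathcal F$ after deleting at most $n^{1-\varepsilon}$ hubs, has at least $2^{\delta L-1}p$ hubs.*

**Proof.** We first allow coincident nodes and zero demands. Take the words of $V^L$ as nodes, and orient each of their demands arbitrarily. Add $2^L$ *candidate* nodes without demand at each location. This gives $n_0=M^L+p_0$ nodes.

Take $R=(4n_0)^{\lceil1/\varepsilon\rceil}$ copies, translated by consecutive multiples of $RM^6e$. Give every word $i$ the self-demand $W_{ii}=RM^2\theta^{-L}$. The instance has $n=Rn_0$ nodes, and the given set consists of its $p=Rp_0$ candidates. The bounds on $\log n$ follow from $\log M=\Theta(\ell)$ and $n\ge M^L$. Since $n^\varepsilon\ge4n_0$, we also have $n^{1-\varepsilon}\le R/4$.

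If the system is positive, build the tree of Proposition 5(a) on the candidates of each copy, and join these trees into one. The access cost is zero and the total cost is at most $8\alpha RL$.

Let the system be negative. Consider a network with a backbone as in (b) and with cost at most

$$C^*=\alpha\gamma_2RL\ell/4<RM^2 .$$

By (3) and the self-demands, every word is allocated to a hub at its own location. If $X_k$ is the value of $X$ in copy $k$, then $\sum_kX_k\le\gamma_2RL\ell/4<RM^2$. Thus the hubs of any pair with positive demand are at distance at most $RM^5$ in the backbone.

Choose a shortest path for each such pair, and let $H_k$ be the union of the paths of copy $k$. It lies within distance $RM^5+2M$ of the origin of that copy, so the graphs $H_k$ are vertex-disjoint. Each $H_k$ is connected. The allocation maps the words of copy $k$ into $H_k$ without contraction and with the same value $X_k$.

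At most $R/4$ of these graphs contain a deleted hub, and the others belong to $\mathcal F$. At most $R/4$ copies have $X_k>\gamma_2L\ell$. So Proposition 5(b) applies to at least $R/2$ copies, and there are at least $2^{\delta L-1}p$ hubs.

We now remove the degeneracies. Add $\zeta$ to every demand and move node $i$ by $(i\zeta/n)e$. Every route has at most $n+1$ arcs, and all distances and demands are $n^{O(1)}$. Hence a suitable $\zeta=\alpha n^{-O(1)}$, smaller than $\theta^L$, makes the points distinct and changes the cost of every network by at most $\alpha$.

Put $B=9\alpha RL$. Then (a) holds. So does (b), because $\gamma_3\ell B+\alpha=C^*/2+\alpha\le C^*$ for large $b$. All data have a common denominator $n^{O(1)}$, so we can scale them to integers and scale $B$ accordingly. □

**Proof of Theorem 2.** Take $L=\lceil(2+\log\beta)/\delta\rceil$. Then $2^{\delta L-1}>\beta$ and $n$ is polynomial in $b$. Moreover $\ell=\Omega(\varepsilon\log n/\log\beta)$. The result follows from Propositions 2 and 6. □

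Taking $\beta=2$ and $\varepsilon=1/2$ completes the proof of Theorem 1.

**Proof of Theorem 3.** Use Proposition 6 with $\varepsilon=1/2$ and set $f=B/p$. For a positive system, the optimum is at most $2B$. For a negative system, it is at least $B\min\{\gamma_3\ell,\,2^{\delta L-1}\}$. Large constant values of $L$ give the first statement.

For the second, take $L=\lceil(\log\ell)/\delta\rceil$. The gap is then $\Omega(\ell)$, and $n=b^{O(\log\log b)}$. Since $\ell\le\log n=O(\ell\log\ell)$, we have $\ell=\Omega(\log n/\log\log n)$. □

## 5. Conclusions and further research

We have shown that, unless $\mathcal P=\mathcal{NP}$, the best approximation ratio for the metric THLP is $\Theta(\log p)$, already in the plane, whereas it is constant for the classical model. Choosing the hubs by a $p$-median algorithm and designing the tree afterwards is therefore optimal in the worst case, up to a constant factor.

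Theorem 2 also limits polyhedral methods. Under the same assumption, every lower bound computable in polynomial time is smaller than the optimum by a factor $\Omega(\log n)$ on infinitely many Euclidean instances. Otherwise, comparing it with $B$ would distinguish the two situations. This covers every linear relaxation whose inequalities can be separated in polynomial time.

For Euclidean costs, the results also measure the value of additional links. With $p^{1-\varepsilon}$ links beyond a tree, Proposition 1(d) gives the ratio $O(1+\varepsilon\log p)$. Theorem 2 matches this for fixed $\varepsilon$, since deleting one end of each additional link leaves a forest. In contrast, any fixed percentage of additional links allows a constant ratio.

These are worst-case statements. Our instances have tightly clustered nodes, very unequal demands and a number of hubs that grows with $n$, and the constants are very small. It would be useful to find realistic conditions under which trees admit constant ratios. For the model with set-up costs, trying every $p$ in Proposition 1 gives the ratio $O(\log n)$, which leaves a factor $\log\log n$ open. Backbone classes that do not contain all trees, such as lines and rings, are not covered by our classification.
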